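# Optimal exploration at any horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker must pick one of several independent alternatives, each good or bad. She may first buy symmetric binary signals about them, one per period, all with the same precision and cost. Austen-Smith and Martinelli (2018) showed that, with at most three periods left, research that may end after the next signal is directed at one of the two most promising alternatives, and they conjectured that the horizon is immaterial. We prove a sharper form of the conjecture for any number of alternatives and any finite or infinite horizon. If only good news ends research, the alternative researched is the best. If only bad news does, it is the second best, and beliefs lie on the pessimistic side of an explicit curve. With two alternatives, this curve tells which one to research at all beliefs and horizons. If delay is the only cost, researching the best alternative is always at least as good as researching any other. In general, however, research cannot be confined to the top two: with 200 alternatives there are parameters, beliefs and a finite deadline for which every optimal action researches an alternative strictly below them.

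## 1 Introduction

Suppose an employer has a short list of applicants and time for a limited number of interviews. Interviews are expensive and fallible, and an applicant can be called back. Whom should she see next? One expects the answer to be the front-runner or the closest challenger.

Austen-Smith and Martinelli (2018), henceforth AM, study this question with binary qualities and symmetric binary signals. They solve the problem with one or two periods left. With three periods left they treat *boundary points*, beliefs at which research is optimal but may end after the next signal, and prove that only the top two alternatives are researched there (their theorem 6.1). They conjecture that their description of boundary points holds at every horizon. They also compute an example in which the third alternative is optimal at an interior point, though only in a tie with the top two.

We prove the conjecture (theorem 4.1), with a conclusion stronger than theirs even for three periods. When bad news alone ends research, they show that the alternative researched is one of the top two. We show that it is the second, and that the two highest beliefs satisfy

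$$(1-\delta)p_{[1]}p_{[2]}\le c\,(1-p_{[1]}-p_{[2]}),$$

where $\delta$ is the discount factor and $c$ the cost of a signal.

We then turn to interior points. With two alternatives, the same inequality tells which one to research at every belief and horizon (theorem 5.1). With any number of alternatives and $c=0$, it suffices to research the top one (theorem 5.2). Without such restrictions, a plan confined to the top two can be strictly suboptimal under a finite deadline (theorem 6.1). The boundary hypothesis of theorem 4.1 therefore cannot simply be removed.

Our starting point is AM's device of evaluating a plan conditional on the qualities of two alternatives and then exchanging their names. They sign the conditional payoffs by listing the optimal continuation plans, which limits the horizon. We sign them by comparing the optimal plan with imitations of it, in one of which a single alternative plays two roles. We also use a discrete version of reflection coupling (Lindvall and Rogers, 1986).

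The nearest other work is Ke and Villas-Boas (2019), on two alternatives and an outside option in continuous time with no deadline. They find that, when the outside option is weak, low beliefs favor learning about the worse alternative. Theorem 5.1 is a counterpart of this finding for discrete signals and arbitrary deadlines. Chandrasekaran and Karp (2014) and Katehakis et al. (2026) prove that sampling the leader minimizes the expected time until one of infinitely many independent alternatives reaches a given confidence level. In theorem 5.2 the alternatives are finite in number, stopping is chosen optimally, and there may be a deadline.

A related literature assumes that exactly one alternative is good. With a fixed sampling budget, either of the top two can then be sampled; see Castañon (1995) for symmetric signals and Doerks et al. (2026) for Brownian ones. With optional stopping the leader need not be optimal (Ernst et al., 2020). Simchi et al. (2026) solve the Brownian problem with a time cost for three alternatives, and report numerical evidence that with nine it may be best to sample outside the top two. Theorem 6.1 proves such a statement in AM's model.

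Sections 2 and 3 set out the model and the tools. Section 4 treats boundary points, sections 5 and 6 treat interior points, and section 7 concludes. Proofs of most lemmata are in the appendix.

## 2 The exploration problem

The model is AM's. Each of $n\ge2$ alternatives $x$ has an unobserved quality $\omega_x\in\{0,1\}$. Qualities are independent, with $\Pr(\omega_x=1)=p_x\in(0,1)$. We write $p_{[1]}\ge p_{[2]}\ge\cdots$ for the ordered beliefs.

In each period the decision maker (DM) either stops, choosing some $x$ and receiving $\omega_x$, or researches some $x$ at cost $c\ge0$. Research produces a binary signal that equals $\omega_x$ with probability $q\in(1/2,1)$, independently of other signals given the qualities. Signal 1 is *good news* and signal 0 is *bad news*. Payoffs are discounted by $\delta\in(0,1)$. The *horizon* $k\in\{0,1,\dots,\infty\}$ is the number of periods in which research is still allowed, and $\infty-1=\infty$.

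A *plan* assigns an action, possibly at random, to every history of actions and signals. It specifies the final choice and makes no reference to the prior, so one plan can be evaluated at different beliefs.

## 3 Dynamic programming formulation

Let $\lambda=q/(1-q)$. Good news about $x$ multiplies the odds $p_x/(1-p_x)$ by $\lambda$, and bad news divides them by $\lambda$. Denote the resulting belief vectors by $p^{x+},p^{x-}$ and their probabilities by $q_x^+,q_x^-$. The value at horizon $k$ satisfies $W_0(p)=p_{[1]}$ and

$$W_k^x(p)=-c+\delta\big[q_x^+W_{k-1}(p^{x+})+q_x^-W_{k-1}(p^{x-})\big],\qquad W_k(p)=\max\{p_{[1]},\max_xW_k^x(p)\}.$$

By AM's theorem 3.1 and corollary 3.1, $W_k$ increases to $W_\infty$, these equations also hold for $k=\infty$, and a nonrandomized optimal plan exists at every horizon. Let $\sigma_k(p)$ be the set of optimal actions and $R_k=\{p:W_k(p)>p_{[1]}\}$ the research region. Thus $p\notin R_k$ means that stopping is optimal.

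Fix distinct alternatives $x,y$ and the beliefs about all others. Given a plan, let $u_{ij}\le1$ be its expected payoff conditional on $(\omega_x,\omega_y)=(i,j)$. These numbers do not depend on $p_x,p_y$. From the plan we derive three others with the same horizon, whose conditional payoffs we denote by $u'_{ij}$.

- *Swap.* Exchange the names of $x$ and $y$. Then $u'_{ij}=u_{ji}$.
- *Copy.* Whenever the plan researches or chooses $y$, use $x$ instead, and treat the signal as if it came from $y$. Then $u'_{ij}=u_{ii}$.
- *Blank.* Replace every signal about $y$ by an independent draw that is good news with probability $1-q$. Then $u'_{ij}\ge u_{i0}$.

**Lemma 3.1.** *At any horizon, an optimal plan satisfies $u_{01}\ge\max\{u_{00},0\}$.*

*Proof.* Let $P_{ij}>0$ be the probability of $(i,j)$. Since the plan is at least as good as its blank and its copy,

$$P_{01}(u_{01}-u_{00})\ge P_{11}(u_{10}-u_{11}),\qquad P_{01}(u_{01}-u_{00})\ge P_{10}(u_{11}-u_{10}).$$

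One of the right sides is nonnegative, so $u_{01}\ge u_{00}$. Also $P_{00}u_{00}+P_{01}u_{01}\ge W_k(p)-p_x\ge0$, so $u_{01}\ge0$. □

AM obtain these inequalities for $k\le2$ within the proof of their lemma 6.2.

We next change coordinates. Let $z_x=\log_\lambda\big(p_x/(1-p_x)\big)$ and

$$s=z_x+z_y,\qquad d=z_x-z_y,\qquad \gamma=\sqrt\lambda,\qquad N(s,d)=\gamma^s+\gamma^{-s}+\gamma^d+\gamma^{-d}.$$

Then $(P_{11},P_{00},P_{10},P_{01})=(\gamma^s,\gamma^{-s},\gamma^d,\gamma^{-d})/N$. We write $(s,d)$ for the belief vector, suppressing the other alternatives, and define

$$g_k(s,d)=N(s,d)\big(W_k(p)-\max\{p_x,p_y\}\big).$$

This function is nonnegative and even in $d$. It vanishes if stopping is optimal and $x$ or $y$ has the highest belief.

Call researching $x$ action $\alpha=1$, and researching $y$ action $\alpha=-1$. Action $\alpha$ leads to $(s+\nu,d+\alpha\nu)$, where $\nu=\pm1$ is the news, with probability $N(s+\nu,d+\alpha\nu)/[(\gamma+\gamma^{-1})N(s,d)]$. Since $N\max\{p_x,p_y\}=\gamma^s+\gamma^{|d|}$, its value on the scale of $g_k$ is

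$$-K(s)+\psi(d)+\beta\sum_{\nu=\pm1}g_{k-1}(s+\nu,d+\alpha\nu),\tag{1}$$

where $\beta=\delta/(\gamma+\gamma^{-1})$ and

$$K(s)=(1-\delta+c)\gamma^s+c\gamma^{-s},\qquad \psi(d)=\beta(\gamma^{|d+1|}+\gamma^{|d-1|})-\gamma^{|d|}-c(\gamma^d+\gamma^{-d}).$$

For nonnegative integers $i,j$ put

$$Q_k(s,d;i,j)=g_k(s+i,d+j)+g_k(s-i,d-j)-g_k(s+i,d-j)-g_k(s-i,d+j).$$

By (1),

$$N(s,d)\big(W_k^x(p)-W_k^y(p)\big)=\beta\,Q_{k-1}(s,d;1,1).\tag{2}$$

Finally, let

$$B(p_x,p_y)=(1-\delta)p_xp_y-c(1-p_x-p_y),\qquad s^*=\log_\lambda\frac{c}{1-\delta+c}<0,$$

with $s^*=-\infty$ if $c=0$. Here $B$ is AM's two-period switching function for $n=2$. It equals $(1-\delta+c)P_{11}-cP_{00}$, so it has the sign of $s-s^*$. For $m>0$, so does

$$K(s+m)-K(s-m)=(\gamma^m-\gamma^{-m})\big[(1-\delta+c)\gamma^s-c\gamma^{-s}\big].\tag{3}$$

## 4 Optimal exploration at boundary points

Our main result is the following.

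**Theorem 4.1.** *Let $n\ge2$ and $1\le k\le\infty$, and let $y$ be an alternative in $\sigma_k(p)$.*

*(i) If $p^{y+}\notin R_{k-1}$ and $p^{y-}\notin R_{k-1}$, then $p_y\ge p_{[2]}$, and every $x$ with $p_x\ge p_{[2]}$ is in $\sigma_k(p)$.*

*(ii) If $p^{y+}\notin R_{k-1}$ and $p^{y-}\in R_{k-1}$, then $p_y=p_{[1]}$.*

*(iii) If $p^{y+}\in R_{k-1}$ and $p^{y-}\notin R_{k-1}$, then $p_y=p_{[2]}$ and $B(p_{[1]},p_{[2]})\le0$.*

Part (i) is due to AM and is included for completeness. They prove (ii), and the conclusion $p_y\ge p_{[2]}$ in (iii), for $k\le3$. Note that case (iii) requires $c>0$ and $p_{[1]}+p_{[2]}<1$, however many alternatives and periods there are.

The proof rests on three lemmata, each valid for $0\le k\le\infty$. The first says that $g_k$ is larger when the race between $x$ and $y$ is closer.

**Lemma 4.1.** *If $|d'|<|d|$, then $g_k(s,d')\ge g_k(s,d)$, strictly if $(s,d)\in R_k$.*

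The second says that, beyond $s^*$, greater optimism about the pair lowers $g_k$.

**Lemma 4.2.** *If $s\ge s^*$ and $m\ge0$ is an integer, then $g_k(s-m,d)\ge g_k(s+m,d)$. The inequality is strict if $s>s^*$, $m\ge1$ and $(s+m,d)\in R_k$.*

The third compares two challengers to an incumbent $w$.

**Lemma 4.3.** *Let $w,x,y$ be distinct, with $p_x>p_y$ and $p_y\le1/2$. If $W_k(p^{y+})>p_w$, then*

$$q_x^+\big(W_k(p^{x+})-p_w\big)>q_y^+\big(W_k(p^{y+})-p_w\big).$$

*Proof of theorem 4.1.* (i) Here $W_k(p)=W_1^y(p)\le W_1(p)\le W_k(p)$. Hence $y\in\sigma_1(p)$, and every alternative in $\sigma_1(p)$ is in $\sigma_k(p)$. Fix a top alternative $w$. For $x\ne w$,

$$W_1^x(p)=-c+\delta p_w+\delta\max\{qp_x(1-p_w)-(1-q)(1-p_x)p_w,\,0\},$$

and $W_1^w(p)$ equals this expression at $p_x=p_{[2]}$. Because $W_1^y(p)\ge p_w>-c+\delta p_w$, the first entry of the maximum is positive at $p_x=p_{[2]}$. It is strictly increasing in $p_x$. So the alternatives in $\sigma_1(p)$ are exactly those with $p_x\ge p_{[2]}$.

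For the other parts write $g=g_{k-1}$. By (2), optimality of $y$ implies, for every $x\ne y$,

$$g(s+1,d+1)+g(s-1,d-1)\le g(s+1,d-1)+g(s-1,d+1).\tag{4}$$

The two points on the right are $p^{y+}$ and $p^{y-}$, in that order.

(ii) Suppose $p_y<p_{[1]}$ and let $x$ be a top alternative, so that $d>0$. Then $g(s+1,d-1)=0$, and lemma 4.1 gives $g(s-1,d-1)>g(s-1,d+1)$. This contradicts (4).

(iii) Let $x$ have the highest belief among the alternatives other than $y$. Then $g(s-1,d+1)=0$. If $d<0$, lemma 4.1 gives $g(s+1,d+1)>g(s+1,d-1)$, contradicting (4). So $x$ is a top alternative and $p_y\le p_{[2]}$. If $s>s^*$, lemma 4.2 gives $g(s-1,d-1)>g(s+1,d-1)$, again contradicting (4). Hence $s\le s^*<0$, so that $B(p_{[1]},p_y)\le0$ and $p_y<1/2$.

It remains to exclude $p_y<p_{[2]}$. In that case take $x'\ne x$ with $p_{x'}=p_{[2]}$. Lemma 4.3, with incumbent $x$, yields

$$\begin{aligned}W_k^{x'}(p)&\ge-c+\delta p_x+\delta q_{x'}^+\big(W_{k-1}(p^{x'+})-p_x\big)\\&>-c+\delta p_x+\delta q_y^+\big(W_{k-1}(p^{y+})-p_x\big)=W_k^y(p),\end{aligned}$$

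a contradiction. □

## 5 Optimal exploration with two alternatives or no fixed cost

In two cases we can say which alternative to research at all beliefs, whether or not they are boundary points.

**Theorem 5.1.** *Let $n=2$, $p_1\ge p_2$ and $1\le k\le\infty$. If $B(p_1,p_2)\ge0$, then $W_k^1(p)\ge W_k^2(p)$. If $B(p_1,p_2)\le0$, then $W_k^2(p)\ge W_k^1(p)$.*

**Theorem 5.2.** *Let $c=0$, $n\ge2$ and $1\le k\le\infty$. If $p_x=p_{[1]}$, then $W_k^x(p)\ge W_k^y(p)$ for every $y$.*

In both cases the DM needs to know the horizon and the signal precision only to update her beliefs and to decide when to stop.

It suffices to prove the theorems for finite $k$ and take limits. Call $(s+i,d-j)$ and $(s-i,d+j)$ the first and second *negative corners* of $Q_k(s,d;i,j)$. We use two observations.

- **(A)** If $s\ge s^*$, $d\ge0$ and $g_k$ vanishes at a negative corner, then $Q_k(s,d;i,j)\ge0$. This follows from lemma 4.1 for the first corner and from lemma 4.2 for the second.
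- **(B)** If researching $x$ or $y$ is optimal at each negative corner, we get a lower bound on $Q_k$ by applying (1) with those actions there, and with any actions $\pm1$ at the other two corners. The terms in $K$ and $\psi$ cancel.

*Proof of theorem 5.1.* We show by induction on $k$ that

$$Q_k(s,d;i,j)\ge0\quad\text{for all }s\ge s^*,\ d\ge0\text{ and integers }i,j\ge0.\tag{5}$$

By (2), this gives the first assertion at horizon $k+1$. It gives the second as well. Indeed, if $c>0$, then $K$ is symmetric about $s^*$, and reflection about $s^*$ exchanges the two research actions. Starting from $g_0=0$, equation (1) shows that $g_k(2s^*-s,d)=g_k(s,d)$. So $Q_k(s,d;1,1)$ changes sign under this reflection.

For $k=0$, $i=0$ or $j=0$ we have $Q_k=0$. Otherwise, by (A), we may assume that research is optimal at both negative corners, with action $\alpha$ at the first and $\alpha'$ at the second. By (B),

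$$Q_k(s,d;i,j)\ge\beta\sum_{\nu=\pm1}\begin{cases}Q_{k-1}(s,d;i+\nu,j-\alpha\nu)&\text{if }\alpha'=\alpha,\\ Q_{k-1}(s,d+\alpha\nu;i+\nu,j)&\text{if }\alpha'=-\alpha,\ d\ge1,\\ Q_{k-1}(s+\nu,d;i,j-\alpha\nu)&\text{if }\alpha'=-\alpha,\ s\ge s^*+1.\end{cases}\tag{6}$$

The actions used at $(s+i,d+j)$ and $(s-i,d-j)$ in the three lines are $(-\alpha,-\alpha)$, $(\alpha,-\alpha)$ and $(-\alpha,\alpha)$. Every term on the right is nonnegative by induction.

There remains the case $d<1$, $s<s^*+1$. At the first negative corner $y$ is the top alternative and $s+i>s^*$. At the second, $y$ is the second alternative and $s-i<s^*$. The induction hypothesis gives the theorem at horizon $k$, so $y$ is optimal at both corners. We may therefore take $\alpha=\alpha'=-1$ and use the first line of (6). □

*Proof of theorem 5.2.* Now $s^*=-\infty$. We show by induction on $k$ that, whenever $x$ is a top alternative at $(s,d)$,

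$$Q_k(s+m,d;1,m+1)\ge0\tag{7}$$

for $m=0$ and, if $d<1$, for every integer $m\ge0$. The case $m=0$ is the theorem at horizon $k+1$.

At the first negative corner the log odds of the pair are $(z_x,z_y+m+1)$, and at the second they are $(z_x+m,z_y-1)$. At both, $x$ or $y$ is a top alternative. If stopping is optimal at either, as it is when $k=0$, then (A) applies. Otherwise, by induction, researching a top alternative is optimal at both.

If $d\ge1$ and $m=0$, then $x$ is a top alternative at both corners. The first line of (6), which uses only (B), gives the lower bound $\beta\sum_\nu Q_{k-1}(s,d;1+\nu,1-\nu)=0$.

If $d<1$, then $y$ is on top at the first corner and $x$ at the second. Use $x$ at $(s+m+1,d+m+1)$ and $y$ at $(s+m-1,d-m-1)$. Then (B) gives

$$Q_k(s+m,d;1,m+1)\ge\beta\sum_{\nu=\pm1}Q_{k-1}(s+m+\nu,d;1,m+\nu+1).$$

A term with $m+\nu=-1$ is zero, and the others are nonnegative by induction. □

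## 6 Interior points with many alternatives

The preceding results might suggest that some optimal plan always stays with the top two alternatives. This is false.

**Theorem 6.1.** *Let $n=200$. There exist $q$, $c$, $\delta$, a finite horizon $k$ and beliefs $p$ such that every action in $\sigma_k(p)$ is to research an alternative $x$ with $p_x<p_{[2]}$.*

The idea is that the better of the top two to research can depend on how much time the other alternatives will use up. If those others are almost certain to be researched anyway, it pays to deal with some of them first. The proof is by contradiction and does not single out $k$ or $p$. We have not tried to make $n$ small.

We pass to a limit in which good alternatives are rare. Put $\varepsilon=1-q$. For $\ell\in(0,\infty)^n$, let $\ell^{x\pm}$ be $\ell$ with coordinate $x$ multiplied by $\lambda^{\pm1}$, and define

$$L(\ell)=\sum_x\ell_x-\ell_{[1]},\qquad D_xF(\ell)=\varepsilon F(\ell^{x+})+qF(\ell^{x-}),$$

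$$J_0=L,\qquad J_k=\min\{L,\ 1+\min_xD_xJ_{k-1}\}.$$

In this *limit problem* every signal is good with probability $\varepsilon$, and each coordinate is a martingale. A plan's *loss* is the expectation of the number $T$ of research periods plus the final coordinates of the alternatives not chosen. For a finite horizon it has the form

$$\mathbb E\,T+\sum_xe_x\ell_x,\tag{8}$$

where $\mathbb E\,T$ and $e_x\in[0,1]$ depend on the plan but not on $\ell$. The least loss is $J_k$. It decreases to a limit $J_\infty$ satisfying the same recursion. By (8), every $J_k$, including $J_\infty$, is nondecreasing and 1-Lipschitz in each coordinate.

In the original problem take odds $\eta\ell_x$ and $c=1-\delta=\eta$. Induction on finite $k$ shows that, as $\eta\to0$,

$$W_k/\eta\to\sum_x\ell_x-J_k(\ell),\qquad W_k^y/\eta\to\sum_x\ell_x-1-D_yJ_{k-1}(\ell).$$

There are finitely many actions. So if theorem 6.1 is false, letting $\eta\to0$ and then $k\to\infty$ gives:

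**(T)** *In the limit problem with $n=200$, for every $\varepsilon$, $\ell$ and $k\le\infty$, it is optimal either to stop or to research some $x$ with $\ell_x\ge\ell_{[2]}$.*

Assume (T) for the rest of this section. Select one such action for each state and horizon, and call the result the *selected plan*.

Let $\Delta_k^x=1+D_xJ_{k-1}-J_k\ge0$, which vanishes exactly when researching $x$ is optimal. Since $D_x$ and $D_y$ commute,

$$\Delta_k^y+D_y\Delta_{k-1}^x=\Delta_k^x+D_x\Delta_{k-1}^y\qquad(2\le k\le\infty).\tag{9}$$

Set

$$\mu=\frac1{q-\varepsilon},\quad\theta=q\mu^2,\quad\xi=\varepsilon^{7/2},\quad a=\theta-\xi,\quad b=\theta-2\xi,\quad\zeta=\theta-3\xi.$$

All asymptotic notation refers to $\varepsilon\to0$, so that $\mu,\theta,a,b,\zeta\to1$. Consider the state

$$\ell^0=(a\lambda^2,\ b\lambda^2,\ 3,\dots,3,\ \zeta).$$

Call the 197 alternatives that start at 3 *fillers*, and the last alternative the *reserve*. Fix fillers $f_1,\dots,f_{23}$. Let $\ell^+$ be the state after good news about each of them, and $\ell^-$ the state after bad news about each.

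The first lemma says that little is lost by researching a filler early.

**Lemma 6.1.** *Assume (T). Let $1\le j\le23$, and let $\ell$ arise from $\ell^0$ by researching each of $f_1,\dots,f_{j-1}$ once and one of alternatives $1,2$ once. Then $\Delta^{f_j}_{247-j}(\ell)=O(\varepsilon^{27})$.*

The next two say that researching alternative 1 is a mistake when time is short, and researching alternative 2 is a mistake when time is ample.

**Lemma 6.2.** *For small $\varepsilon$, $\Delta^1_{224}(\ell^+)\ge\xi/3$.*

**Lemma 6.3.** *Assume (T). For small $\varepsilon$, $\Delta^2_{224}(\ell^-)\ge\varepsilon^8$.*

*Proof of theorem 6.1.* By (9), $\Delta_k^y\ge D_f\Delta_{k-1}^y-D_y\Delta_{k-1}^f$. Apply this with $f=f_1,\dots,f_{23}$ in turn. By lemma 6.1, for $y=1,2$,

$$\Delta_{247}^y(\ell^0)\ge D_{f_1}\cdots D_{f_{23}}\Delta^y_{224}(\ell^0)-O(\varepsilon^{27}).$$

The states $\ell^+$ and $\ell^-$ have weights $\varepsilon^{23}$ and $q^{23}$ on the right. Lemmata 6.2 and 6.3 give

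$$\Delta^1_{247}(\ell^0)\ge\tfrac13\varepsilon^{53/2}-O(\varepsilon^{27})>0,\qquad\Delta^2_{247}(\ell^0)\ge q^{23}\varepsilon^8-O(\varepsilon^{27})>0$$

for small $\varepsilon$. Stopping is not optimal either, since $L(\ell^0)\to\infty$ while $J_{247}(\ell^0)=O(1)$ by (10) in the appendix. This contradicts (T). □

## 7 Conclusions

At boundary points, the pattern that AM found for short deadlines holds at every horizon. Research that only good news would end concerns the best alternative. Research that only bad news would end concerns the second best, and occurs only when signals have a fixed cost and beliefs are pessimistic. At interior points there is a simple rule if there are two alternatives or no fixed cost, but with many alternatives and a deadline the DM may have to look below the top two.

We do not know whether the top two always suffice when there is no deadline, nor the smallest number of alternatives for which they fail to suffice when there is one.

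## Appendix: Additional proofs

**Proof of lemma 4.1.** Since $g_k$ is even in $d$, assume $0\le d'<d$. Take a plan optimal at $(s,d)$. For all $t\ge0$,

$$g_k(s,t)\ge(u_{11}-1)\gamma^s+u_{00}\gamma^{-s}+(u_{10}-1)\gamma^t+u_{01}\gamma^{-t},$$

with equality at $t=d$. The right side is nonincreasing in $t$, because $u_{10}\le1$ and, by lemma 3.1, $u_{01}\ge0$. If $(s,d)\in R_k$, the plan begins with research. Then $u_{10}\le\delta<1$ and the right side is strictly decreasing. □

**Proof of lemma 4.2.** We use induction on finite $k$, simultaneously for all $m$, $d$ and beliefs about the other alternatives. Let $m\ge1$, and take an optimal action at $(s+m,d)$. We match it with an action at $(s-m,d)$, measuring values on the scale of $g_k$.

- Choosing the better of $x,y$ is worth zero at both points.
- Choosing another alternative $w$ is worth, at $(t,d)$, the amount $(p_w-1)\gamma^t+p_w\gamma^{-t}$ plus a term independent of $t$. This is decreasing in $t$.
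- Researching another alternative $w$ is worth, at $(t,d)$, the amount $-K(t)+\delta\,\mathbb E\,g_{k-1}(t,d)$ plus a term independent of $t$, the expectation being over the news about $w$. By (3) and induction, this is at least as large at $t=s-m$ as at $t=s+m$.
- Action $\alpha$ at $(s+m,d)$ leads to the points $(s+m+\nu,d+\alpha\nu)$. Action $-\alpha$ at $(s-m,d)$ leads to the points $(s-m-\nu,d+\alpha\nu)$. Since $m+\nu\ge0$, the latter action is worth at least as much, by (1), (3) and induction.

Only the first two cases arise when $k=0$. This proves the weak inequality for finite $k$, and for $k=\infty$ by taking limits. At any horizon, if $(s+m,d)\in R_k$, one of the last two cases applies, and (3) makes the comparison strict when $s>s^*$. □

**Proof of lemma 4.3.** In this proof let $a>b$ be the odds of $x$ and $y$ at $p$, so that $b\le1$. Take a plan optimal at $p^{y+}$ and put $v_{ij}=u_{ij}-p_w$. Divide both sides of the desired inequality by $(1-q)(1-p_x)(1-p_y)$. The right side becomes

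$$F=v_{00}+av_{10}+\lambda bv_{01}+\lambda abv_{11}>0.$$

Using at $p^{x+}$ the plan itself, its swap and its copy shows that the left side is at least each of

$$F+(\lambda-1)(av_{10}-bv_{01}),\qquad F+(a-b)(\lambda v_{01}-v_{10}),\qquad(1+b)(v_{00}+\lambda av_{11}).$$

Suppose neither of the first two exceeds $F$. Then $\lambda av_{01}\le av_{10}\le bv_{01}$. As $\lambda a>b$, we get $v_{01}\le0$ and $v_{10}\le0$. Lemma 3.1 gives $v_{00}\le v_{01}\le0$. Hence $0<F\le v_{00}+\lambda abv_{11}$, and so $v_{11}>0$. Since $b\le1$, the third quantity is at least $(1+b)F>F$. □

**Two estimates for section 6.** At a state reachable from $\ell^0$, write $\ell_x$ as $a\lambda^{r_x}$, $b\lambda^{r_x}$, $3\lambda^{r_x}$ or $\zeta\lambda^{r_x}$, according as $x$ is alternative 1, alternative 2, a filler or the reserve. Call the integer $r_x$ the *height* of $x$, and put $\Sigma=\sum_x\max\{r_x,0\}$. For fixed heights and fixed finite $h$,

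$$J_h(\ell)=O\big(1+\lambda^{(\Sigma-h)/2}\big).\tag{10}$$

If $\Sigma=0$ or $h=0$, this follows from $L\le n\ell_{[2]}=O(\lambda^{\Sigma/2})$. Otherwise research an alternative of positive height. This raises $\Sigma$ by one with probability $\varepsilon<1/\lambda$ and lowers it by one otherwise, so (10) follows by induction on $h$.

Next, start from a state with $\ell_{[1]}=O(\lambda^3)$. A history with $i$ good signals has probability at most $\varepsilon^i$, and at its end $L\le n\sqrt{\ell_{[1]}\ell_{[2]}}=O(\lambda^{3+i/2})$. Hence, for any plan run for a bounded number of periods,

$$\mathbb E\big[(1+L)\,\mathbf 1\{\text{at least }G\text{ good signals}\}\big]=O(\varepsilon^{G/2-3}).\tag{11}$$

**Proof of lemma 6.1.** Put $f=f_j$. The horizon is at least 224. Follow the selected plan until it stops, or is about to research an alternative with $\ell_x=3$, or has received 60 good signals.

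Until then the untouched fillers ensure $\ell_{[2]}\ge3$, so by (T) only alternatives with $\ell_x>3$ are researched. Initially at most 27 bad signals are needed to bring all coordinates to 3 or below. Each bad signal lowers this count by one and each good signal raises it by one. So at most 147 periods elapse, and at least 77 remain.

The plan does not stop during this time. To see this, note that $\ell_{[1]}=O(\lambda^{63})$. The DM could set a top alternative aside and research some other, untouched, filler until its first bad signal or its 64th good one. She would choose the filler in the latter event, and the alternative set aside otherwise. This takes at most $1/q$ periods on average and raises the expected chosen coordinate by $\varepsilon^{64}(3\lambda^{64}-\ell_{[1]})=3-o(1)$. So it is strictly better than stopping.

When $y$ is optimal at horizon $h$, (9) gives $\Delta_h^f\le D_y\Delta_{h-1}^f$. Thus the initial value of $\Delta^f$ is at most its expected value at the end of the run. If the plan is then about to research an alternative with $\ell_x=3=\ell_f$, that value is zero by symmetry. Otherwise there have been 60 good signals, and $\Delta^f\le1+D_fL\le1+L$. Apply (11). □

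**Proof of lemma 6.2.** We first show that $J_{224}(\ell^+)\le224+o(1)$. As long as all news is bad, research alternative 2 twice, then each of $f_1,\dots,f_{23}$ once, then all 197 fillers once, and choose alternative 1. This history has 222 periods and loss $222+b+\zeta+o(1)$. If the first good signal arrives in period $t\le222$, continue optimally. At that point $\Sigma=3+\max\{26-t,0\}$ and $h=224-t$, so $\Sigma-h\le1$. By (10), these histories contribute $O(\varepsilon\sqrt\lambda)=o(1)$.

We may assume $\Delta^1_{224}(\ell^+)\le1/2$. Take a best nonrandomized plan that begins by researching 1. Its loss is at most $224.5+o(1)$. Consider its all-bad history, which has probability $1-o(1)$, and let $t_x$ be the number of times $x$ is researched along it.

On this history the chosen alternative contributes $t_x$ to the loss. Any other contributes $t_x+\ell_x\lambda^{-t_x}$. Up to $o(1)$, this is at least 3 for alternatives 1 and 2, at least 2 for each $f_j$, and at least 1 for each of the other 175 alternatives. These bounds sum to 227. The chosen alternative must therefore be 1 or 2 and must not have been researched, so it is 2. It follows that:

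- the all-bad history contributes at least $224-o(1)$, and all other histories together at most $1/2+o(1)$;
- $t_1\in\{2,3\}$, each $f_j$ is researched twice, each other filler once, and the reserve at most once.

Suppose $t_1=3$. Then the all-bad history lasts at least 223 periods. In its last period some $x\ne2$ with $\ell_x\ge\zeta$ is researched. With probability $(1-o(1))\varepsilon$ the plan reaches that period and receives good news. Then $\ell_x\ge\zeta\lambda$, $\ell_2\ge\zeta\lambda^2$, and at most one period remains. Whatever is done next, the expected final value of $\min\{\ell_x,\ell_2\}$ is at least $q\zeta\lambda$: use good news if $x$ is researched and bad news if 2 is. These histories contribute at least $1-o(1)$ to the loss, a contradiction.

So $t_1=2$. In (8) we then have $\lambda^2e_1\ge1-o(1)$ and $\lambda^2e_2\le1/2+o(1)$. Exchanging the names of 1 and 2 lowers the loss by $\xi\lambda^2(e_1-e_2)\ge\xi/3$. □

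**Proof of lemma 6.3.** The horizon is infinite until step 5.

*Step 1: an estimate of the value.* We charge each alternative separately for its elimination, in the spirit of Weber's (1992) accounting for bandits. For $t>0$ let $j$ be the least nonnegative integer with $t\lambda^{-j}\le\theta$, and put $\kappa(t)=j\mu+t\lambda^{-j}$. Because $\theta(1-1/\lambda)=\mu$, the function $\kappa$ is continuous and increasing, $\kappa(\lambda t)\le\kappa(t)+\mu$, and $\kappa(t)\le t$ with equality only for $t\le\theta$. Direct calculation gives

$$\chi(t):=1+\varepsilon\kappa(\lambda t)+q\kappa(t/\lambda)-\kappa(t)=\begin{cases}0&t>\theta,\\(\theta-t)/\mu&\theta/\lambda<t\le\theta,\\1&t\le\theta/\lambda.\end{cases}$$

Put $Y=\sum_x\kappa(\ell_x)-J_\infty$ and $\bar\kappa=\kappa(\ell_{[1]})$. Then

$$\Delta^x_\infty=\chi(\ell_x)+Y-D_xY,\qquad\bar\kappa\le Y\le\bar\kappa+\frac{n\mu}{\lambda-1}.\tag{12}$$

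The identity is immediate. For the lower bound on $Y$, set a top alternative aside and research each of the others in turn until its coordinate is at most $\theta$. A net fall of one step takes $\mu$ periods on average, so the loss is $\sum_x\kappa(\ell_x)-\bar\kappa$. Along the way at most one coordinate exceeds its initial value, so $L$ is bounded. Truncating the plan at a distant deadline therefore adds a vanishing amount to the loss.

For the upper bound, $\chi\ge0$ and $\kappa(t)\le t$ show that any finite-horizon plan has loss at least $\sum_x\kappa(\ell_x)$ minus the expected final value of $\bar\kappa$. A given coordinate ever rises $j$ steps above its start with probability at most $\lambda^{-j}$. So the expected rise of $\bar\kappa$ is at most $n\mu\sum_{j\ge1}\lambda^{-j}$.

*Step 2: the selected plan.* For $r_x\ge0$ we have $\kappa(\ell_x)=\mu r_x+1+o(1)$, uniformly in $r_x$. For small $\varepsilon$, (12) implies the following.

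(a) No alternative of negative height is researched. For such an $x$, $\chi(\ell_x)=1-o(1)$, while $D_x\bar\kappa\le\bar\kappa+\varepsilon\mu$.

(b) No alternative is researched whose height is positive and exceeds all other heights. For such an $x$, $D_x\bar\kappa\le\bar\kappa-1+o(1)$. In particular, a positive maximal height never falls.

(c) The plan stops only if $Y=\bar\kappa$ and $\ell_{[2]}\le\theta$. At a stop, $Y$ equals $\bar\kappa$ minus the sum of $\ell_x-\kappa(\ell_x)$ over the alternatives not chosen.

By (a), a history with $i$ good signals has at most

$$\sum_x\max\{r_x+1,0\}+2i\tag{13}$$

research periods, where the $r_x$ are the initial heights. By the law of large numbers, the plan stops almost surely.

*Step 3: removing the fillers.* Suppose the maximal height is positive and a filler $f$ has $\ell_f=3$. By (b) and (c), the plan almost surely researches $f$ before stopping. By (9) and (12), $\Delta^f_\infty$ is a bounded submartingale along the plan, and it is zero when $f$ is about to be researched. Hence $\Delta_\infty^f=0$ at such a state. So when $r_1=r_2=2$ and $\ell_f=3$, (9) gives $\Delta_\infty^2(\ell)\ge q\,\Delta^2_\infty(\ell^{f-})$.

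Write $[i,j,l]$ for the state in which alternatives 1, 2 and the reserve have heights $i,j,l$, and all fillers have height $-1$. We obtain

$$\Delta_\infty^2(\ell^-)\ge q^{174}\,\Delta^2_\infty[2,2,0].\tag{14}$$

*Step 4: comparing alternatives 1 and 2.* The plan does not stop at $[2,0,0]$ or $[2,-1,0]$. Indeed, apply $Y\ge D_xY-\chi(\ell_x)$ while researching the reserve until its first bad or third good signal. This gives $Y\ge\bar\kappa+\varepsilon^3(\mu-2\xi)-3\xi/\mu>\bar\kappa$.

The plan does stop at $[0,3,0]$. Otherwise its first action has $\chi\ge\xi/\mu$, by (a) and (b). Follow it until it stops or a second alternative reaches height 3. The latter event has probability at most $2\lambda^{-3}$, and in it $Y\le\kappa(b\lambda^3)+O(\varepsilon)$. In the former, $Y=\kappa(b\lambda^3)$. Since $Y=D_xY-\chi(\ell_x)$ at each step, the initial $Y$ is at most $\kappa(b\lambda^3)-\xi/\mu+O(\varepsilon^4)$. This contradicts (12).

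Together with (T), (b) and (c), these facts show that the plan researches

- alternative 1 at $[1,3,0]$ and $[2,3,0]$;
- alternative 2 at $[2,0,0]$ and $[2,1,0]$;
- the reserve at $[2,-1,0]$ and $[2,-1,1]$.

Let $\Phi[i,j,l]=J_\infty[i,j,l]-J_\infty[j,i,l]$, which is zero when $i=j$. An optimal action at $[i,j,l]$ can be imitated at $[j,i,l]$ with the names 1 and 2 exchanged. Hence $\Phi\ge D_x\Phi$ where the plan researches $x$, and $\Phi[i,j,l]\ge L[i,j,l]-L[j,i,l]$ where it stops. In particular, $\Phi[0,3,0]\ge\xi$.

Let $\rho\ge q^2$ be the probability that a repeatedly researched alternative gets two steps below its start before it gets one step above. Then

$$\Phi[2,3,0]\ge\rho\,\xi,\qquad\Phi[2,1,0]\ge\rho\,\Phi[2,-1,0].$$

Put $\Psi[i,l]=\Phi[i,-1,l]+\xi/\lambda$. Since $\varepsilon=q/\lambda$,

$$\Delta_\infty^2[2,2,0]\ge(\Delta^2_\infty-\Delta^1_\infty)[2,2,0]=\varepsilon\Phi[2,3,0]+q\Phi[2,1,0]\ge\rho q\,\Psi[2,0].\tag{15}$$

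We have $\Psi\ge0$, because $J_\infty$ is symmetric, nondecreasing and 1-Lipschitz in each coordinate: replacing $(a\lambda^i,b/\lambda)$ by $(b\lambda^i,a/\lambda)$ raises it by at most $\xi/\lambda$.

From $[2,-1,0]$, follow the history in which all news about the reserve is good and all news about alternative 1 is bad. The reserve first reaches height 2. By (a)–(c), the plan stops after at most three good and three bad signals in all, at some $[i,-1,l]$ with $i\in\{-1,0\}$ and $l\in\{2,3\}$. There $\Psi\ge\xi\lambda^i\ge\xi/\lambda$. Thus $\Psi[2,0]\ge\varepsilon^3q^3\xi/\lambda$. By (14) and (15),

$$\Delta^2_\infty(\ell^-)\ge(1-o(1))\,\varepsilon^{15/2}.$$

*Step 5: restoring the deadline.* The difference $J_h-J_\infty$ is zero where the infinite-horizon plan stops, is at most $D_x(J_{h-1}-J_\infty)$ where that plan researches $x$, and is at most $L$ when $h=0$. At $\ell^-$ the sum in (13) is 181, so 224 periods of research require at least 22 good signals. By (11), $J_{224}(\ell^-)-J_\infty(\ell^-)=O(\varepsilon^8)$. Since $J_{223}\ge J_\infty$,

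$$\Delta^2_{224}(\ell^-)\ge\Delta^2_\infty(\ell^-)-O(\varepsilon^8)\ge\varepsilon^8$$

for small $\varepsilon$. □

## References

Austen-Smith, D., Martinelli, C., 2018. Optimal exploration. Working paper, version of December 5.

Castañon, D. A., 1995. Optimal search strategies in dynamic hypothesis testing. IEEE Transactions on Systems, Man, and Cybernetics 25 (7), 1130–1138.

Chandrasekaran, K., Karp, R., 2014. Finding a most biased coin with fewest flips. In: Proceedings of the 27th Conference on Learning Theory, pp. 394–407.

Doerks, H., Ekström, E., Tolonen-Weckström, T., 2026. The Brownian scanning problem over a fixed horizon. arXiv:2612.07553.

Ernst, P. A., Rogers, L. C. G., Zhou, Q., 2020. When is it best to follow the leader? Stochastic Processes and their Applications 130 (6), 3394–3407.

Katehakis, M. N., Ross, S. M., Zhao, T., 2026. Finding a population having the better distribution: Theory and sequential search. arXiv:2612.41060.

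Ke, T. T., Villas-Boas, J. M., 2019. Optimal learning before choice. Journal of Economic Theory 180, 383–437.

Lindvall, T., Rogers, L. C. G., 1986. Coupling of multidimensional diffusions by reflection. Annals of Probability 14 (3), 860–872.

Simchi, T. Y., Kochman, Y., Sabag, O., 2026. Yes, follow the leader! On optimal Gaussian scanning. arXiv:2612.45534.

Weber, R., 1992. On the Gittins index for multiarmed bandits. Annals of Applied Probability 2 (4), 1024–1033.
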